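# Short proofs of two theorems on multi-criteria approximation of resource constrained shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract** The resource constrained shortest path problem asks for a cheapest source-destination path that respects $k$ budgets. Horváth and Kis proved two main theorems about it, and we give a short proof of each. For constant $k$, non-negative weights and no cycle of negative cost, a path that costs at most the optimum and exceeds each budget by a factor of at most $1+\varepsilon$ can be found in fully polynomial time. We obtain this, with the original running time, from a three-line recursion and one induction. If $k$ is part of the input and $P\neq NP$, then no multi-criteria approximation scheme exists for budgeted paths, spanning trees, matroid bases or bipartite perfect matchings. We obtain this by reading one instance of three-dimensional matching as an instance of all four problems.

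**Keywords** resource constrained shortest path · approximation schemes · budgeted optimization · three-dimensional matching

## 1 Introduction

In the RESOURCE CONSTRAINED SHORTEST PATH problem (RCSPP), traversing an arc of a directed graph incurs a cost and uses up some amount of each of $k$ resources. The task is to get from a node $s$ to a node $t$ as cheaply as possible without running out of any resource. Horváth and Kis [10] studied this problem when the budgets may be slightly exceeded. This note simplifies the proofs of their two main theorems.

We use the framework of [6, 10]. Given are a family $\mathcal S$ of subsets of a finite set $U$, costs $c:U\to\mathbb Q$, weights $\mathbf w:U\to\mathbb Q_{\ge0}^k$ and limits $\mathbf L\in\mathbb Q_{>0}^k$. Costs and weights extend additively to sets. Vector inequalities, strict or not, are meant in every coordinate, and $\mathbf 1$ is the all-ones vector. The *$k$-budgeted problem* is

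$$\min/\max\ \{c(S): S\in\mathcal S,\ \mathbf w(S)\le \mathbf L\}. \tag{1}$$

The members of $\mathcal S$ are *solutions*, and those with $\mathbf w(S)\le\mathbf L$ are *feasible*. The problems $k$-BUDGETED $s$–$t$ PATH, SPANNING TREE, MATROID BASIS and BIPARTITE PERFECT MATCHING are named after their solutions. The RCSPP is the minimization version of the first one, in a directed graph $D=(V,A)$ with $n$ nodes, $m$ arcs and no isolated node. A path has no repeated node. A walk may repeat nodes, and its arcs are counted with multiplicity.

An *$(\alpha_0;\alpha_1,\dots,\alpha_k)$-approximation algorithm* takes an instance that has a feasible solution and returns, in polynomial time, a solution $S$ with $\mathbf w_i(S)\le\alpha_i\mathbf L_i$ for all $i$. If OPT is the value of (1), we require $c(S)\le\alpha_0\mathrm{OPT}$ when minimizing and $c(S)\ge \mathrm{OPT}/\alpha_0$ when maximizing. A *multi-criteria approximation scheme* provides such an algorithm with all factors at most $1+\varepsilon$, for every $\varepsilon>0$. It is *fully polynomial* if the time is also polynomial in $1/\varepsilon$.

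*Related work* The dynamic program over the remaining budget goes back to Joksch [11]. For $k=1$, Hassin [8] and Lorenz and Raz [14] combined dynamic programming with rounding to get $(1+\varepsilon;1)$-schemes, and Goel et al. [5] gave a $(1;1+\varepsilon)$-scheme. For constant $k$, Xue et al. [17] round the weights and solve the resulting integer problem in an auxiliary acyclic graph. Horváth and Kis [10], building on [14] and on Song and Sahni [15], compare a rounded problem with the original one and then prove that a dynamic program solves the rounded problem exactly.

Tsaggouris and Zaroliagis [16] run Bellman–Ford rounds over geometric buckets to compute approximate Pareto sets that are exact in one objective. For positive data this also yields a $(1;1+\varepsilon,\dots,1+\varepsilon)$-scheme (see Herzel et al. [9]), with a larger time bound that depends on the weights. The recent near-linear algorithm of Ashvinkumar [3] relaxes the cost as well as the budgets.

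For unbounded $k$, the hardness proof in [10] rests on the inapproximability of vertex cover [4] and of independent set [7]. It is written out for minimum cost paths and for knapsack, and the other cases are left to the reader. An elementary route is implicit in earlier work on min-max problems by Aissi et al. [2] and by Kasperski and Zieliński [13]. The latter authors obtain a gap of 2 for paths from 3-SAT, using a gadget for each clause and a weight function for each pair of contradictory literals. They adapt this to trees, and reach matchings through a further reduction from [1].

*Our results* We prove the following two theorems of [10] in full, including the running time stated there.

**Theorem 1** *Let $k$ be part of the input. Unless $P=NP$, none of the problems $k$-BUDGETED $s$–$t$ PATH, SPANNING TREE, MATROID BASIS and BIPARTITE PERFECT MATCHING has a polynomial time multi-criteria approximation scheme, whether the cost is minimized or maximized.*

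**Theorem 2** *Let $k\ge1$ be constant. The RCSPP with non-negative weights, and with costs of any sign but no cycle of negative cost, has a fully polynomial $(1;1+\varepsilon,\dots,1+\varepsilon)$-approximation scheme. For $0<\varepsilon\le1$ it takes $O(m(n/\varepsilon)^k)$ arithmetic operations.*

For Theorem 1 we use the idea, present in [2, 6, 13], that meeting the budgets is hard regardless of the cost. We combine it with the familiar view of three-dimensional matching as an intersection of three partition constraints. The simplification is that a single set system serves all four problems and both objectives. There are no clause gadgets and no reductions between the problems, and the only imported result is one NP-completeness theorem of Karp.

For Theorem 2, the recursion is a form of the classical dynamic program, and its rounding rule amounts to that of Lorenz and Raz [14]. The simplification is in the analysis. We compare the output directly with a competing path, in the true weights. There is then no rounded problem or auxiliary graph to relate to the original instance, and no need to prove that anything is solved exactly.

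## 2 Proof of Theorem 1

Write $[q]=\{1,\dots,q\}$. Given $T\subseteq[q]^3$, a *3D matching* is a set of $q$ triples of $T$, no two of which agree in any coordinate. Deciding whether one exists is NP-complete (Karp [12]). Theorem 1 follows from the next statement with $\alpha_0=\alpha=3/2$.

**Theorem 3** *Let $\alpha_0\ge1$ and $1\le\alpha<2$, and let $k$ be part of the input. Unless $P=NP$, none of the problems of Theorem 1 has an $(\alpha_0;\alpha,\dots,\alpha)$-approximation algorithm.*

*Proof* Let $T_r$ be the set of triples of $T$ with first coordinate $r$. We may assume that no $T_r$ is empty. Put $U=T$, and let $\mathcal S$ consist of the sets with exactly one triple from each $T_r$.

If we draw the triples of $T_r$ as parallel arcs from node $r-1$ to node $r$, then $\mathcal S$ is the family of $0$–$q$ paths. Ignoring directions, it is the family of spanning trees, hence also the family of bases of a graphic matroid. If instead we draw them as parallel edges between two nodes $r$ and $r'$, then $\mathcal S$ is the family of perfect matchings of a bipartite graph.

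Set all costs to 0. For $j\in\{2,3\}$ and $r\in[q]$, introduce a budget with limit 1 that counts the triples whose $j$th coordinate is $r$. As these counts are integers, every $S\in\mathcal S$ satisfies

$$\mathbf w(S)\le\alpha\mathbf 1\iff \mathbf w(S)\le\mathbf 1\iff S\text{ is a 3D matching}.$$

So an approximation algorithm returns a 3D matching whenever one exists. Running it up to its polynomial time bound and checking the output decides an NP-complete problem. $\square$

The next two remarks show that the result depends neither on parallel edges nor on infeasible instances.

*Remark 1 (simple graphs)* Replace each edge $uv$ by a path $u,x,y,v$, directed in the case of the path problem. The edge $ux$ represents the triple, and the two other edges have zero cost and weight. The graph becomes simple and stays bipartite.

- An $s$–$t$ path uses all three edges or none.
- A perfect matching uses either $xy$, or both $ux$ and $yv$.
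- A spanning tree uses all three edges for some triple of each $T_r$. Conversely, any $S\in\mathcal S$ together with all the weightless edges is a spanning tree.

In each case the triples of any solution include a member of $\mathcal S$, and every member of $\mathcal S$ is the set of triples of some solution. Since the budgets allow at most $q$ triples, the proof still applies.

*Remark 2 (instances with a known feasible solution)* For each $r$, add an element $d_r$ parallel to the triples of $T_r$, with zero weight in the existing budgets. Also add, for each $r$, a budget with limit 1 that counts $d_r$ and the triples of $T_1$. Now $\{d_1,\dots,d_q\}$ is feasible, and so is every 3D matching. Give cost 1 to $d_1$ when minimizing, or to each triple of $T_1$ when maximizing, and keep all other costs 0. If a 3D matching exists, the cost guarantee forces the output to contain a triple of $T_1$. It then contains no $d_r$, so its triples form a 3D matching. The same holds after the subdivision of Remark 1.

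## 3 Proof of Theorem 2

We may assume that $\varepsilon\le1$ is rational. Change the unit of each resource so that $\mathbf L=(n/\varepsilon)\mathbf 1$. We may then exceed each limit by $n$ units, so we can afford to waste one unit on every arc of a path.

For an integer vector $\mathbf b$ and an arc $a$, let $\mathbf b^a$ be the largest integer vector strictly below $\mathbf b-\mathbf w(a)$. Thus

$$\mathbf b-\mathbf w(a)-\mathbf 1\ \le\ \mathbf b^a\ <\ \mathbf b-\mathbf w(a). \tag{2}$$

### 3.1 Recursive algorithm

Algorithm 1 looks for a cheap walk from $v$ to $t$ within the integer budget $\mathbf b$. We write $aW$ for the arc $a$ followed by the walk $W$. Failure is denoted by *nil*, where $c(\mathit{nil})=\infty$ and $a\,\mathit{nil}=\mathit{nil}$. The cheapest member of an empty set is *nil*.

---

**Algorithm 1** $\mathrm{Walk}(v,\mathbf b)$

1. **if** $\mathbf b$ has a negative coordinate **then return** *nil*
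2. **if** $v=t$ **then return** the walk with no arcs
3. **return** a cheapest of the walks $a\,\mathrm{Walk}(u,\mathbf b^a)$, where $a=(v,u)\in A$

---

The recursion terminates because $\mathbf b^a<\mathbf b$. Below, $|P|$ denotes the number of arcs of $P$.

**Theorem 4** *For $v\in V$ and $\mathbf b\in\mathbb Z^k$, let $W=\mathrm{Walk}(v,\mathbf b)$. Then*

a) *$W$ is nil or a $v$–$t$ walk with $\mathbf w(W)\le\mathbf b$;*

b) *$c(W)\le c(P)$ for every $v$–$t$ path $P$ with $\mathbf w(P)+|P|\mathbf 1\le\mathbf b$.*

*Proof* We use induction on the depth of the recursion. If the call returns in line 1, there is no path as in b). If it returns in line 2, then $\mathbf b\ge\mathbf 0$ and $W$ is the only $t$–$t$ path.

Suppose it returns in line 3. By induction and (2), every candidate other than *nil* is a $v$–$t$ walk of weight at most $\mathbf w(a)+\mathbf b^a<\mathbf b$. This proves a). For b), write $P=aP'$ with $a=(v,u)$. By (2),

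$$\mathbf w(P')+|P'|\mathbf 1\ \le\ \mathbf b-\mathbf w(a)-\mathbf 1\ \le\ \mathbf b^a,$$

so induction gives $c(W)\le c(a)+c(\mathrm{Walk}(u,\mathbf b^a))\le c(a)+c(P')=c(P)$. $\square$

To prove Theorem 2, put $B=\lfloor n/\varepsilon\rfloor+n$ and compute $W=\mathrm{Walk}(s,B\mathbf 1)$. An optimal path $P$ has at most $n-1$ arcs, so $\mathbf w(P)+|P|\mathbf 1\le(n/\varepsilon+n-1)\mathbf 1\le B\mathbf 1$. Theorem 4 therefore gives

$$c(W)\le\mathrm{OPT}\qquad\text{and}\qquad \mathbf w(W)\le B\mathbf 1\le(1+\varepsilon)\mathbf L .$$

Delete cycles from $W$ until it is a path, and return this path. Neither the cost nor any weight increases, since no cycle has negative cost or weight.

For the running time, evaluate each pair $(v,\mathbf b)$ with $\mathbf 0\le\mathbf b\le B\mathbf 1$ at most once, storing only the cost and the first arc of the result. Each arc is examined at most once for each $\mathbf b$, which takes $O(m(B+1)^k)=O(m(n/\varepsilon)^k)$ operations in total. Every walk produced has at most $B$ arcs. Hence $W$ can be read off and its cycles deleted in $O(B)$ steps, and all stored numbers have polynomial size. This proves Theorem 2. $\square$

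## 4 Final remarks

Theorem 4 makes no assumption on the costs. The absence of negative cycles is used only to turn the final walk into a path. Arcs of zero weight need no separate treatment, because the second inequality in (2) is strict.

Horváth and Kis also prove a hardness theorem for the multi-dimensional knapsack problem. It is not part of Theorem 1, and we do not reprove it. Nor do we address their question of whether budgeted spanning trees admit a fully polynomial $(1;1+\varepsilon,\dots,1+\varepsilon)$-scheme for constant $k$.
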